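# A Short Proof That a Model-Free Policy Gradient Method Computes Stabilizing Feedback Gains

Claude

*Autonomous unpublished manuscript*

***Abstract*—Ozaslan, Mohammadi, and Jovanović showed that an unknown continuous-time linear system can be stabilized in finitely many iterations by alternating policy gradient updates with reductions of a discount rate. We give a short proof of their theorem for the same algorithm, sample size, and simulation time. The main observation is that the reciprocal of the discounted linear quadratic regulator (LQR) cost is Lipschitz in the discount rate, with a constant that does not depend on the feedback gain. This follows from one integration by parts, and it controls stability, cost growth, and the accuracy required of the policy gradient updates. Beyond textbook linear systems theory, the proof uses only Hoeffding's inequality. It also improves the original constants and corrects the statement in a degenerate range where the initial gain is already stabilizing.**

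***Index Terms*—Discounted cost, linear quadratic regulator, Lyapunov equation, model-free control, policy gradient, stabilization.**

## I. Introduction

Policy gradient methods solve the LQR problem without identifying a model, provided that they start from a stabilizing controller [1], [2]. Discounting offers a way to find such a controller. Every gain has finite cost under a strong enough discount, and the discount can be withdrawn gradually as the gain improves.

In discrete time, this idea was developed for policy iteration in [3] and for policy gradient methods in [4]. An explicit discount update based on a stability margin was given in [5]. Related work treats decentralized control [6], domain randomization [7], continuous-time stochastic systems [8], and output feedback [9].

For continuous-time linear time-invariant (LTI) systems, Ozaslan, Mohammadi, and Jovanović established finite-time convergence in [10, Th. 1]. Theirs is the only proof of that theorem known to us. It bounds cost growth by comparing two dual Lyapunov equations and invoking a norm estimate for the inverse Lyapunov operator [2, Lemma 24]. It bounds the simulation error through a theorem on weighted logarithmic norms [11]. It also imports a bound on the gain over sublevel sets [2, Lemma 16].

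In this letter, we prove the theorem without these results. The expected cost remaining after time $t$ decays exponentially, by the classical Lyapunov argument [12]. Evaluating this scalar bound gives the simulation error, and integrating it gives a Lipschitz bound on the reciprocal cost. Because the latter is uniform in the gain, it also applies to the optimal cost. No separate stability argument is needed.

Several ingredients have clear precedents. Lyapunov functions certify discount updates in [4], [5], [10]. Our tail bound is an averaged form of [10, Lemma 4], and our use of Hoeffding's inequality follows [10, Lemma 5]. Lemma 2 below is a variant of the gain bound in [2, Lemma 16], from which its constant is taken. The contribution is the reduction to the reciprocal-cost inequality, together with direct proofs of these estimates.

Sections II and III recall the problem and the algorithm. Section IV states and proves the theorem, Section V examines its limits on a scalar example, and Section VI concludes. The two lemmas are proved in the appendices.

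*Notation:* The Euclidean and spectral norms are written $\|\cdot\|$, the Frobenius norm $\|\cdot\|_F$, and the least singular value $\underline{\sigma}(\cdot)$. We set $1/\infty := 0$.

## II. Problem Formulation

Consider the LTI system

$$\dot x = Ax + Bu, \qquad u = -Kx \tag{1}$$

where the pair $(A,B)$ is unknown and stabilizable.

*Assumption 1:* The initial state $x_0\sim\mathcal D$ satisfies $\mathbb E[x_0]=0$, $\mathbb E[x_0x_0^T]=\Omega\succ0$, and $\|x_0\|\le\theta$.

Fix weights $Q,R\succ0$, let $Q_K := Q+K^TRK$, and write

$$q := \underline\sigma(Q),\quad r := \underline\sigma(R),\quad \omega := \underline\sigma(\Omega),\quad \kappa := \theta^2/\omega\ge1 .$$

For a relaxation parameter $\alpha\in\mathbb R$, the discounted cost is

$$J_\alpha(K) := \mathbb E\int_0^\infty \mathrm e^{-2\alpha t}\,x^T(t)Q_Kx(t)\,\mathrm dt . \tag{2}$$

It is nonincreasing in $\alpha$. We write $J_\alpha^\star := \inf_K J_\alpha(K)$ and $J^\star := J_0^\star$.

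Since $Q,\Omega\succ0$, the cost is finite exactly when $G := A-\alpha I-BK$ is Hurwitz. In particular, $K$ is stabilizing if and only if $J_0(K)<\infty$. When $G$ is Hurwitz, the integral in (2) equals $x_0^TPx_0$, where $P\succ0$ solves

$$G^TP+PG = -Q_K . \tag{3}$$

Thus $J_\alpha(K)=\mathrm{tr}(P\Omega)$, and

$$\|P\|\le\|P\|_F\le\mathrm{tr}(P)\le J_\alpha(K)/\omega . \tag{4}$$

## III. Algorithm

The algorithm of [10] estimates the cost from $N$ simulations of length $\tau$:

$$\bar J_\alpha(K) := \frac1N\sum_{i=1}^N J^\tau_{\alpha,x_0^i}(K),\qquad J^\tau_{\alpha,x_0}(K) := \int_0^\tau \mathrm e^{-2\alpha t}\,x^T(t)Q_Kx(t)\,\mathrm dt . \tag{5}$$

Each estimate uses fresh independent samples $x_0^i\sim\mathcal D$.

> **Algorithm 1** (from [10])
>
> **Input:** $\alpha_0>0$, $K_0$, $\tau$, $N$, and a cost threshold $b$.
>
> 1. $(\alpha,K)\leftarrow(\alpha_0,K_0)$.
> 2. **while** $\alpha>0$ **do**
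> 3. &emsp;Form the estimate $\bar J_\alpha(K)$ in (5).
> 4. &emsp;$\tilde\alpha\leftarrow q^2\omega/\big(8\bar J_\alpha(K)\|Q_K\|_F\big)$ and $\alpha^+\leftarrow\alpha-\tilde\alpha$.
> 5. &emsp;Run policy gradient on $J_{\alpha^+}$ from $K$ to obtain $K^+$ with $J_{\alpha^+}(K^+)\le b$.
> 6. &emsp;$(\alpha,K)\leftarrow(\alpha^+,K^+)$.
> 7. **end while**
>
> **Output:** $K$.

Step 5 must reduce the optimality gap by the factor

$$\epsilon := \frac{b-J^\star_{\alpha^+}}{J_{\alpha^+}(K)-J^\star_{\alpha^+}}$$

which is called the required relative accuracy. If $J_{\alpha^+}(K)=J^\star_{\alpha^+}\le b$, no update is needed and we put $\epsilon:=\infty$.

As in [10, Th. 1], Step 5 is treated as a subroutine that attains a prescribed positive relative accuracy from a start of finite cost. Iteration counts refer to the outer loop, and probabilities refer to the samples in Step 3. That every call has finite initial cost and an attainable target is part of what we prove.

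## IV. Theoretical Guarantees

### A. Main Result

The constants of [10] are

$$\nu_\alpha := \frac{\omega^2}{4}\left(\frac{\|A\|+|\alpha|}{\sqrt q}+\frac{\|B\|}{\sqrt r}\right)^{-2}$$

and

$$\tilde\alpha_{\min} := \frac{q^2\omega\, r\,\nu_{\alpha_0}}{16J^\star\big(\|Q\|_F\,r\,\nu_{\alpha_0}+16\|R\|(J^\star)^2\big)} . \tag{6}$$

Set $M := \alpha_0/\tilde\alpha_{\min}$.

***Theorem 1:*** Suppose that Assumption 1 holds, $b=2J^\star$, $\zeta\in(0,1)$, and

$$J_{\alpha_0}(K_0)\le b,\qquad N\ge8\kappa^2\log(1/\zeta),\qquad \tau\ge\frac{2b}{q\omega}\log(4\kappa). \tag{7}$$

Then, with probability at least $1-2\zeta^3\lceil M/2\rceil$, Algorithm 1 returns a stabilizing gain within $\lceil M/2\rceil$ iterations, and every iteration satisfies

$$\tilde\alpha\ge2\tilde\alpha_{\min},\qquad J_{\alpha^+}(K)\le2b,\qquad \epsilon\ge1/4 . \tag{8}$$

*Proof:* See Section IV-C. ∎

*Remark 1:* Under the same hypotheses, [10, Th. 1] asserts $\tilde\alpha\ge\tilde\alpha_{\min}$, $\epsilon\ge1/4$, and at most $M$ iterations, with probability at least $1-\zeta M$. If $M\ge1$ and $\zeta\le1/\sqrt2$, this follows from Theorem 1 because $\lceil M/2\rceil\le M$ and $2\zeta^3\le\zeta$. If $M\ge\sqrt2$, it follows for every $\zeta$, since the assertion is vacuous for $\zeta>1/\sqrt2$.

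The remaining cases have $M<\sqrt2$, and there the assertion as printed can be false (Section V). These cases are degenerate. Indeed, (6) gives $\tilde\alpha_{\min}\le q\omega/(8b)$, so Lemma 1 below yields $1/J_0(K_0)\ge(1-M/4)/b>0$, and $K_0$ is already stabilizing. Theorem 1 itself has no restriction on $M$.

*Remark 2:* The proof also settles three details in [10, Sec. IV-C]. The calculation there ends with $48J^\star$ in place of the factor $16J^\star$ in (6). Its concentration bound gives failure probability $2\zeta$ per iteration, rather than $\zeta$. Finally, its bound on $\epsilon$ uses $J^\star_{\alpha^+}\le J^\star$, which fails in the last iteration when $\alpha^+<0$.

### B. Technical Lemmas

The first lemma describes the effect of shortening the horizon and of weakening the discount.

***Lemma 1:*** If $J := J_\alpha(K)<\infty$, then for all $\tau,\delta\ge0$,

$$0\le J-\mathbb E\big[J^\tau_{\alpha,x_0}(K)\big]\le J\,\mathrm e^{-q\omega\tau/J} \tag{9a}$$

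$$\frac1{J_{\alpha-\delta}(K)}\ge\frac1J-\frac{2\delta}{q\omega}. \tag{9b}$$

*Proof:* See Appendix A. ∎

The second lemma bounds the norm that appears in Step 4.

***Lemma 2:*** If $J := J_\alpha(K)<\infty$, then $q\le\|Q_K\|_F\le J^2/\nu_\alpha$. In particular, $J^\star_\alpha>0$.

*Proof:* See Appendix B. ∎

We also use Hoeffding's inequality [13]: the mean $\bar Y$ of $N$ i.i.d. random variables with values in $[0,c]$ satisfies $\mathbb P(|\bar Y-\mathbb E\bar Y|\ge s)\le2\exp(-2Ns^2/c^2)$ for $s>0$.

### C. Proof of Theorem 1

Consider an iteration that starts with $0<\alpha\le\alpha_0$ and $J := J_\alpha(K)\le b$, and condition on the past. Write $\bar J := \bar J_\alpha(K)$, $J_+ := J_{\alpha^+}(K)$, and $J_+^\star := J^\star_{\alpha^+}$.

*The estimate.* By (9a) and (7), $|J-\mathbb E\bar J|\le J/(4\kappa)^2\le J/16$. Each simulated cost lies between $0$ and $x_0^TPx_0$, which is at most $\kappa J$ by (4). Hoeffding's inequality with $s=7J/16$ therefore gives

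$$J/2\le\bar J\le3J/2 \tag{10}$$

except with probability at most $2\zeta^{49/16}\le2\zeta^3$. We show that (10) implies (8).

*The decrement.* Lemma 2, together with $\nu_\alpha\ge\nu_{\alpha_0}$ and $J\le2J^\star$, gives

$$\tilde\alpha\ge\frac{q^2\omega\,\nu_{\alpha_0}}{12J^3}\ge\frac{q^2\omega\,\nu_{\alpha_0}}{96(J^\star)^3}\ge2\tilde\alpha_{\min}.$$

The last step holds because (6) and $r\le\|R\|$ imply $\tilde\alpha_{\min}\le q^2\omega\nu_{\alpha_0}/(256(J^\star)^3)$.

*The cost and the accuracy.* Since $\|Q_K\|_F\ge q$ and $\bar J\ge J/2$, we have $2\tilde\alpha/(q\omega)\le1/(2J)$. Hence (9b) yields

$$\frac1{J_{\alpha^+}(F)}\ge\frac1{J_\alpha(F)}-\frac1{2J}$$

for every gain $F$, trivially so if $J_\alpha(F)=\infty$. First take $F=K$. Then take the supremum over $F$ and use $J^\star_\alpha\le J^\star=b/2$. The two results are

$$\frac1{J_+}\ge\frac1{2J},\qquad \frac1{J_+^\star}\ge\frac2b-\frac1{2J}.$$

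The first gives $J_+\le2b$. Their sum is $1/J_++1/J_+^\star\ge2/b$, which rearranges to

$$b-J_+^\star\ \ge\ \frac{b}{2J_+}\,\big(J_+-J_+^\star\big).$$

Thus $J_+^\star\le b$ and $\epsilon\ge b/(2J_+)\ge1/4$, which proves (8). Step 5 can therefore be carried out, and it restores the cost bound $b$ for the next iteration.

*Termination.* The first iteration starts with cost at most $b$ by (7). For each $k$, the probability that (10) first fails at iteration $k$ is thus at most $2\zeta^3$. With probability at least $1-2\zeta^3\lceil M/2\rceil$, no failure occurs in the first $\lceil M/2\rceil$ iterations. Each of these lowers $\alpha$ by at least $2\alpha_0/M$, so the loop ends within that many iterations. At the end, $\alpha\le0$ and $J_0(K)\le J_\alpha(K)\le b$, so $K$ is stabilizing. ∎

## V. An Example

Take the scalar system $A=-1$, $B=0$, with $Q=R=\Omega=1$ and $K_0=0$. For $\alpha\ge0$,

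$$J_\alpha(0)=\frac1{2(1+\alpha)},\qquad \nu_\alpha=\frac1{4(1+\alpha)^2},\qquad M=\alpha_0\big(8+128(1+\alpha_0)^2\big).$$

At $K=0$, equality holds in Lemma 2, in the upper bound (9a), and in (9b) for $\delta\le1+\alpha$. The constants in both lemmas are therefore sharp.

The same system shows that some exception of the kind made in Remark 1 is unavoidable. For small $\alpha_0$ we have $M<1$, although the algorithm always performs at least one iteration.

Rounding up the iteration count does not suffice when $\zeta$ is close to $1$. Choose $\alpha_0\in(1/140,1/136)$ so that $M=1$. Let $x_0=\pm10$ with probability $1/200$ each, and let $x_0=0$ otherwise. Then (7) holds with $N=1$, $\zeta=\mathrm e^{-1/80000}$, and $\tau=2\log400$. If the sample is $0$, Step 4 is undefined. Otherwise $\bar J>25$, and so $\tilde\alpha<1/200<\alpha_0$. The algorithm never succeeds in one iteration, although $1-\zeta M>0$.

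## VI. Concluding Remarks

The finite-time guarantee of [10] follows from the exponential decay of one scalar function, one norm estimate in the Lyapunov equation, and one application of Hoeffding's inequality. The norm estimate enters the iteration count only through the factor $\|Q_K\|_F$ in Step 4, and that factor can be dropped. With the larger decrement $\tilde\alpha=q\omega/(8\bar J_\alpha(K))$, a continuous-time counterpart of the rules in [5], [9], inequality (10) gives $\tilde\alpha\ge q\omega/(24J^\star)$. The argument for the cost and the accuracy is unchanged. At most $\lceil24\alpha_0J^\star/(q\omega)\rceil$ iterations are then needed, each with failure probability at most $2\zeta^3$.

## Appendix A: Proof of Lemma 1

Let $\mu := q\omega/J$ and $V(t) := \mathrm e^{-2\alpha t}\,\mathbb E[x^T(t)Px(t)]$, so that $V(0)=J$. By (4), $Q_K\succeq qI\succeq\mu P$. Equation (3) then gives

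$$-\dot V(t)=\mathrm e^{-2\alpha t}\,\mathbb E\big[x^T(t)Q_Kx(t)\big]\ge\mu V(t).$$

Hence $0\le V(t)\le J\mathrm e^{-\mu t}$ and $\mathbb E[J^\tau_{\alpha,x_0}(K)]=J-V(\tau)$, which proves (9a).

If $2\delta\ge\mu$, the right side of (9b) is nonpositive and there is nothing to prove. Otherwise, integration by parts gives

$$J_{\alpha-\delta}(K)=-\int_0^\infty \mathrm e^{2\delta t}\,\dot V(t)\,\mathrm dt=J+2\delta\int_0^\infty \mathrm e^{2\delta t}\,V(t)\,\mathrm dt\le\frac{\mu J}{\mu-2\delta}.$$

Taking reciprocals proves (9b). ∎

## Appendix B: Proof of Lemma 2

Let $w := \|Q_K\|_F$. From $Q_K\succeq qI$ and $Q_K\succeq rK^TK$ we obtain $1\le\sqrt{w/q}$ and $\|K\|\le\sqrt{w/r}$. Therefore

$$\|G\|\le\big(\|A\|+|\alpha|\big)\sqrt{w/q}+\|B\|\sqrt{w/r}=\frac\omega2\sqrt{w/\nu_\alpha}.$$

Taking norms in (3) and using (4) gives $w\le2\|G\|\,\|P\|_F\le J\sqrt{w/\nu_\alpha}$, that is, $w\le J^2/\nu_\alpha$. ∎
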